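# Tight Constraint-Oracle Bounds for Smoothed Stationarity in Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated zeroth-order methods of Dang and Li reach an $\epsilon$-stationary point of the ball-smoothed objective with $O(\Lambda)$ server projections, where $\Lambda=\sqrt n\,L\Delta/(\eta\epsilon^2)$. Here $n$ is the dimension, $L$ the Lipschitz constant, $\Delta$ the initial gap, and $\eta$ the smoothing radius. We prove that this count is optimal up to an absolute constant when the feasible set is a black box. The lower bound holds for randomized algorithms that know the objective completely and may minimize any convex function over the set in place of a projection. If $P$ such subproblems are solved in parallel, the optimal number of sequential stages is $\Theta(\Lambda/\sqrt{\log(2P)})$. The lower bound requires a gap of at least twice $L$ times the query radius, and both $n$ and $L/\epsilon$ larger than polylogarithmic thresholds. The parallel upper bound requires $\log(2P)\le L^2/\epsilon^2$ and uses the known objective with unrestricted computation.

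## I. Introduction

Dang and Li [1] consider the federated problem

$$\min_{x\in\mathcal X}\ f(x):=\sum_{i=1}^M p_i\,\mathbb E[F_i(x,\xi_i)],\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex and the sample losses are Lipschitz. In their methods FedZOO and FedVRZO, clients estimate directions from function values and the server projects once per round. Progress is measured by the projected gradient mapping of the smoothed objective $f_\eta$. For $L$-Lipschitz losses and a gap $\Delta\ge L\eta$, their bound on the number of rounds is of order

$$\Lambda:=\frac{\sqrt n\,L\Delta}{\eta\,\epsilon^2}.\tag{2}$$

We determine how far this number of sequential accesses to $\mathcal X$ can be reduced.

### A. Related Work

For a hidden smooth objective in high dimension, order $\epsilon^{-2}$ queries are necessary [2], even with parallel queries [3]. The closest result to ours is [4]. It proves an $\Omega(\epsilon^{-2})$ projection lower bound for deterministic algorithms, with the known objective $x_1-\frac12\sum_{i\ge2}x_i^2$ and a hidden feasible set. We also pair a known concave objective with a hidden set. In [4], however, the number of forced projections is proportional to the number of curved directions. Remark 2 shows that such a chain can give at most $O(\Lambda^{2/3})$ for a smoothed Lipschitz function.

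Kornowski and Shamir [5] show that efficient smoothers must pay about $\sqrt n$ in the smoothness constant, and that gradient descent inherits this factor. Those results do not bound the cost of arbitrary optimization methods. Lipschitz chains for Goldstein and Moreau-envelope stationarity appear in [6] and [7], where the objective is hidden and the dimension grows with the chain length. For constrained Goldstein stationarity, Buzaglo and Kornowski [8] obtain a dimension-free projection count. Table I summarizes the comparison.

**Table I. Sequential accesses to the feasible set**

| Result | Objective | Oracle for $\mathcal X$ | Bound |
|---|---|---|---|
| [1] | Lipschitz, noisy values | projection | $O(\Lambda)$ |
| [4] | known quadratic | projection | $\Omega(\epsilon^{-2})$, deterministic |
| Theorem 1 | known concave Lipschitz | $P$ convex subproblems | $\Omega(\Lambda/\sqrt{\log(2P)})$, randomized |
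| Theorem 2 | known Lipschitz | $P$ convex subproblems | $O(\Lambda/\sqrt{\log(2P)})$, deterministic |

Several of our tools are standard. Hiding a chain behind random directions follows [2], [9], and multiscale hidden paths in low dimension appear in [10]. Controlling nearby smoothed gradients through one sampling measure is the idea of [11]. Enumerating the few nonconvex directions goes back to [12], and our covering argument is the usual proof of the dual Sudakov inequality [13].

### B. Motivation

The bound (2) treats $f_\eta$ as an arbitrary function with smoothness constant $\sqrt nL/\eta$. A smoothed Lipschitz function is more special: it has bounded gradient, and it can attain this curvature in only a few directions at a time. One might therefore expect a better method to save a power of $n$ or of $\epsilon$. We show that the extra structure gives no saving to sequential methods, and a factor of exactly $\sqrt{\log P}$ to parallel ones.

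### C. Main Contributions

1. We prove the lower bound $\Omega(\Lambda/\sqrt{\log(2P)})$ under Assumption 1 below. The hard instance packs a chain of this length into polylogarithmically many coordinates by arranging it as a binary tree.
2. We give an algorithm that attains this bound for a known objective when $\log(2P)\le L^2/\epsilon^2$ and $\Delta\ge L\eta$.
3. We deduce that, under Assumption 1, FedZOO and FedVRZO with one local evaluation per round use an optimal number of projections, jointly in $n,L,\Delta,\eta,\epsilon$ and with no logarithmic loss.

### D. Organization

Section II defines the model. Section III describes the hard instance and the algorithm. Section IV states the bounds, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Smoothing and Stationarity

Let $\mathbb B$ be the Euclidean unit ball and fix $0<\eta<\eta_0$. For an $L$-Lipschitz $f:\mathbb R^n\to\mathbb R$, put $f_\eta(x)=\mathbb E f(x+\eta U)$ with $U$ uniform on $\mathbb B$. Then $\nabla f_\eta(x)=\mathbb E\nabla f(x+\eta U)$, and this gradient is Lipschitz with constant $L_\eta:=\sqrt nL/\eta$ [1, Lemma 1]. Define

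$$\mathcal G_{\eta,a}(x):=\frac{x-\Pi_{\mathcal X}(x-a\nabla f_\eta(x))}{a},\qquad
\operatorname{res}(x):=\operatorname{dist}\big(0,\nabla f_\eta(x)+\mathcal N_{\mathcal X}(x)\big),$$

where $\mathcal N_{\mathcal X}$ is the normal cone. As in [1], the stepsize satisfies $0<a\le1/L_\eta$.

**Proposition 1.** For $x\in\mathbb R^n$ and $x^+=\Pi_{\mathcal X}(x-a\nabla f_\eta(x))$, we have $\operatorname{res}(x^+)\le2\|\mathcal G_{\eta,a}(x)\|$. For $x\in\mathcal X$, we have $\|\mathcal G_{\eta,a}(x)\|\le\operatorname{res}(x)$.

*Proof.* The first claim follows from $\mathcal G_{\eta,a}(x)-\nabla f_\eta(x)\in\mathcal N_{\mathcal X}(x^+)$ and $\|\nabla f_\eta(x^+)-\nabla f_\eta(x)\|\le aL_\eta\|\mathcal G_{\eta,a}(x)\|$. The second follows from nonexpansiveness, since $x=\Pi_{\mathcal X}(x+a\nu)$ for every $\nu\in\mathcal N_{\mathcal X}(x)$. ∎

If $\theta$ is uniform on the unit sphere of $\mathbb R^k$, its even moments are at most those of $N(0,I/k)$. Hence, for $d\in\mathbb R^k$, $\|e\|\le1$ and $t>0$,

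$$\mathbb E e^{\langle\theta,d\rangle}\le e^{\|d\|^2/(2k)},\qquad \Pr(\langle\theta,e\rangle\ge t)\le e^{-kt^2/2}.\tag{3}$$

### B. Constraint Oracle and Depth

An instance $(f,\mathcal X,x_0)$ is *admissible* if $f$ is $L$-Lipschitz, $\mathcal X$ is closed and convex, $x_0\in\mathcal X$, and

$$f_\eta(x_0)-\inf_{\mathcal X+\eta_0\mathbb B}f\le\Delta.$$

The left side is the gap used in [1]. Taking $F_i(\cdot,\xi_i)=f$ for all clients gives an instance of (1).

**Definition 1 (Convex oracle).** Given a convex $\varphi:\mathbb R^n\to\mathbb R$ that attains its minimum on $\mathcal X$, the oracle returns the minimizer of least norm.

This covers Euclidean and scaled projections, linear minimization, and proximal Newton steps. A projection also answers membership and separation queries.

**Definition 2 (Width and depth).** An algorithm of width $P$ and depth $R$ is given $f$, $x_0$ and all parameters. In each of $R$ stages it submits at most $P$ convex functions, chosen measurably from a random seed and the replies of earlier stages. It then outputs $\widehat x$. Let $\mathcal R(P)$ be the least depth for which some such algorithm achieves $\mathbb E\|\mathcal G_{\eta,a}(\widehat x)\|\le\epsilon$ on every admissible instance.

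Function evaluations, communication and computation are free in this model.

## III. Hard Instance and Parallel Algorithm

### A. The Tree Function

Take a complete binary tree of height $J$, with $N=2^{J+1}-1$ nodes. Node $v$ has level $j(v)$, equal to $0$ at the leaves, and subtree $\mathcal T_v$. Its left and right children are $v0$ and $v1$. The *type* of a node is its level together with its side, left or right, and the root counts as right. Rank the nodes $1,\dots,N$ in post-order, so that $\mathcal T_{v0}$ precedes $\mathcal T_{v1}$, which precedes $v$. The *path* of a node consists of the node and its ancestors.

Fix nondecreasing $C^2$ functions $\chi,\psi:[-1,1]\to[0,1]$ such that

- $\chi=0$ on $[-1,\frac12]$ and $\chi=1$ on $[\frac34,1]$;
- $\psi=0$ on $[-1,\frac14]$ and $\psi'\ge1$ on $[\frac12,\frac34]$.

Put $\delta_j=2^j/(j+1)^2$, $D_0=1$ and $D_j=2D_{j-1}+\delta_j+\delta_{j-1}$. For $m\in[-1,1]^N$, define $\Phi_v=(1+m_v)/2$ at a leaf. At level $j\ge1$, define

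$$\begin{aligned}
\Phi_v&=(1-\chi(m_{v0}))\,\Phi_{v0}+\chi(m_{v0})\,\Psi_v+\delta_{j-1}\psi(m_{v0}),\\
\Psi_v&=D_{j-1}+\Phi_{v1}+\delta_j\,\chi(m_{v1})\,\frac{1+m_v}{2}.
\end{aligned}\tag{4}$$

Write $\Phi=\Phi_{\rm root}$. Raising $m_{v0}$ switches from the left subtree to the right one, and raising $m_{v1}$ creates a slope in $m_v$. Finally, $m^{(s)}$ denotes $m$ with all coordinates of rank greater than $s$ replaced by $-1$.

### B. The Objective and the Feasible Set

Let $C_1$ be the absolute constant of Lemma 1, and let $C_2\ge1$ be a large absolute constant. Set

$$k_0=\lceil128\log(64P)\rceil,\qquad k_j=k_0+178j,\qquad \lambda=\frac{C_2\epsilon^2\sqrt{k_0}}{L_\eta}.$$

Let $J$ be the largest integer with $2^J\le\Delta/(6\lambda)$, and put

$$\ell_j=\frac{\lambda\delta_j}{320\,\epsilon},\qquad
\kappa_j=\frac{2^{10}C_1\lambda2^j}{\ell_j^2},\qquad
\rho_j=\ell_j+2\eta\sqrt{k_j/n}.$$

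Write $x=(z,y,\omega)$, where $y$ is a scalar and $\omega$ collects the unused coordinates. The vector $z$ has one block $z_{j,b}\in\mathbb R^{k_j}$ for each level $0\le j\le J$ and side $b\in\{0,1\}$. We write $z_j=(z_{j,0},z_{j,1})$.

Let $H_\rho(t)=t^2/2$ for $0\le t\le\rho$ and $H_\rho(t)=\rho t-\rho^2/2$ for $t>\rho$. The objective is

$$f(x)=\tfrac L2\,y-q(z),\qquad q(z)=\sum_{j,b}\kappa_jH_{\rho_j}(\|z_{j,b}\|).\tag{5}$$

Then $f_\eta(x)=\frac L2y-q_\eta(z)$, where $q_\eta(z)=\mathbb E\,q(z+\eta U_z)$ and $U_z$ is the $z$-part of $U$.

Each node $v$ carries a hidden unit vector $u_v\in\mathbb R^{k_{j(v)}}$. On $\mathcal Z=\{z:\|z_{j,b}\|\le\ell_j\text{ for all }j,b\}$, put

$$m_v(z)=\langle u_v,z_{j,b}\rangle/\ell_j\quad\text{for }v\text{ of type }(j,b).$$

All nodes of one type thus share a block. With $Y=\lambda+\max_{\mathcal Z}q_\eta$, define for $0\le s\le N$

$$\begin{aligned}
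h_s(z)&=q_\eta(z)-\lambda\Phi\big(m^{(s)}(z)\big),\\
\mathcal X_s&=\{(z,y,\omega):z\in\mathcal Z,\ h_s(z)\le\tfrac L2y\le Y,\ \|\omega\|\le\eta\}.
\end{aligned}\tag{6}$$

The feasible set is $\mathcal X=\mathcal X_N$, and $x_0=(0,2q_\eta(0)/L,0)$. The set $\mathcal X_s$ depends only on the hidden vectors of rank at most $s$. On the lower boundary of $\mathcal X$, we have $f_\eta=-\lambda\Phi$.

### C. The Parallel Algorithm

For an arbitrary $L$-Lipschitz $f$, a point $x$ and a radius $r$, put $\tau=r/(\eta\sqrt n)$ and $\beta=100\sqrt n\,r/\eta$. With $\theta$ uniform on the unit sphere, define

$$\Sigma=\mathbb E_\theta\int_0^\infty\nabla f(x+t\eta\theta)\nabla f(x+t\eta\theta)^\top\,\frac{e^{-|t-1|/\tau}}{2\tau}\,dt.\tag{7}$$

Write $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$, and note that $\operatorname{tr}\Sigma\le L^2$.

**Algorithm 1.** Set $x=x_0$. If $P\le5$, go directly to Step 4. Otherwise put $\mu=\log(P/2)$ and $r=\epsilon\sqrt\mu/(3200L_\eta)$.

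1. Form $\Sigma$ at $x$. Choose at most $P$ points $d_i\in r\mathbb B$ such that every $d\in r\mathbb B$ has $\|d-d_i\|_\Sigma\le2rL/\sqrt\mu$ for some $i$.
2. Submit, in one stage, the functions
$$\varphi_i(x+d)=\langle\nabla f_\eta(x),d\rangle+\beta\|d-d_i\|_\Sigma+2(1+\beta)L\,(\|d\|-r)_+.$$
3. Let $x'$ be the reply with the least value of $f_\eta$. If $f_\eta(x')\le f_\eta(x)-\epsilon r/8$, set $x=x'$ and return to Step 1.
4. Run projected gradient descent on $f_\eta$ from $x$ with stepsize $1/L_\eta$. Output the endpoint of the first step whose length is at most $\epsilon/(2L_\eta)$.

## IV. Complexity Analysis

### A. Common Conditions

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Assumption 1 (Parameter range).** With $\vartheta=\log(e+\Lambda)$, a sufficiently small $c$ and a sufficiently large $C$,

$$\Delta\ge2L\eta_0,\qquad \epsilon\le cL\vartheta^{-5/2},\qquad n\ge C\vartheta(\vartheta+\log P).$$

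### B. Auxiliary Results

The first three lemmas concern the hard instance, and the fourth underlies Algorithm 1. All four are proved in Appendix A.

**Lemma 1 (Tree function).** There is an absolute constant $C_1$ such that the following hold on $[-1,1]^N$.

(a) $0\le\Phi\le3\cdot2^J$, and $\Phi$ is nondecreasing in every coordinate.

(b) Along any affine path $m(t)$ with $|\dot m_v|\le r_{j(v)}$ for all $v$,
$$|\dot\Phi|\le C_1\sum_j2^jr_j,\qquad|\ddot\Phi|\le C_1\sum_j2^jr_j^2.$$

(c) If $m_{\rm root}<3/4$, some node $w$ has $m_w<3/4$ and $\partial_w\Phi\ge\delta_{j(w)}/2$, while $\partial_{w'}\Phi=0$ for every other node $w'$ of the same type.

(d) If $m_w<1/4$ for every $w$ on the path of the node of rank $s$, then $\Phi(m)=\Phi(m^{(s)})$.

**Lemma 2 (Hard instance).** Under Assumption 1, the construction is well defined, and the following hold for all choices of the hidden vectors.

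(a) $q$ is $L/2$-Lipschitz, and $f$ is concave and $L$-Lipschitz.

(b) Each function $h_s-\frac14\sum_j\kappa_j\|z_j\|^2$ is convex on $\mathcal Z$. The sets $\mathcal X_0\subseteq\dots\subseteq\mathcal X_N$ are compact and convex, and $(f,\mathcal X,x_0)$ is admissible.

(c) If $x\in\mathcal X$ and $m_{\rm root}(x)<3/4$, then $\operatorname{res}(x)\ge5\epsilon$.

Here and below, $m_v(x)$ means $m_v(z)$ for the $z$-part of $x$.

**Lemma 3 (One node per query).** Let Assumption 1 hold, let $\varphi$ be convex, and let $p_s$ be its least-norm minimizer on $\mathcal X_s$. Suppose that $s<N$ and that $m_w(p_s)<1/8$ for every $w$ on the path of the node of rank $s+1$. Then the oracle for $\mathcal X$ returns $p_{s+1}$, and $m_{\rm root}(p_{s+1})<1/4$.

**Lemma 4 (Local structure of smoothing).** Let $f$ be $L$-Lipschitz and $0<r\le\eta/(2\sqrt n)$. For all $d\in r\mathbb B$ and $w\in\mathbb R^n$,

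$$|\langle\nabla f_\eta(x+d)-\nabla f_\eta(x),w\rangle|\le\beta\|w\|_\Sigma.\tag{8}$$

Moreover, for every $\mu>0$, the ball $r\mathbb B$ contains a $2rL/\sqrt\mu$-net for $\|\cdot\|_\Sigma$ with at most $2e^\mu$ points.

### C. Lower Bound

**Theorem 1.** Let Assumption 1 hold and let $0<a\le1/L_\eta$. Take $f$ from (5) and $x_0$ from Section III-B. For every randomized algorithm of width $P$ and depth

$$R\le\frac{c\,\Lambda}{\sqrt{\log(2P)}},$$

there is a compact convex set $\mathcal X$ such that $(f,\mathcal X,x_0)$ is admissible and

$$\Pr\big(\|\mathcal G_{\eta,a}(\widehat x)\|>2\epsilon\big)\ge\tfrac34.$$

*Proof.* See Appendix B.

### D. Upper Bound

**Theorem 2.** Suppose that $\log(2P)\le L^2/\epsilon^2$ and $\Delta\ge L\eta$. On every admissible instance, Algorithm 1 has width at most $P$, has depth at most $C\Lambda/\sqrt{\log(2P)}$, and outputs $\widehat x\in\mathcal X$ with $\operatorname{res}(\widehat x)\le\epsilon$.

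*Proof.* See Appendix C.

Together with Proposition 1, the two theorems give the exact order of the depth.

**Corollary 1.** If Assumption 1 holds and $\log(2P)\le L^2/\epsilon^2$, then for every $0<a\le1/L_\eta$,

$$\mathcal R(P)=\Theta\!\left(\frac{\sqrt n\,L\Delta}{\eta\,\epsilon^2\sqrt{\log(2P)}}\right).$$

### E. Consequences for FedZOO and FedVRZO

**Corollary 2.** Let Assumption 1 hold with $P=M$. Suppose FedZOO or FedVRZO, with $K$ local evaluations, $T$ rounds, and any stepsizes and sampling budgets, achieves $\mathbb E\|\mathcal G_{\eta,a}(\widehat x)\|\le\epsilon$ on all admissible instances. Then

$$KT\ge c\,\Lambda/\sqrt{\log(2M)}.$$

For $K=1$, the bound is $T\ge c\Lambda$, and Assumption 1 is needed only with $P=1$.

*Proof.* A round consists of $K-1$ stages of $M$ local projections and one server projection. The function evaluations can be simulated from the known $f$. Thus the method has width $M$ and depth $KT$, and it has width $1$ when $K=1$. Apply Theorem 1. ∎

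For $K=1$ and $L$-Lipschitz losses, [1, Corollaries 3 and 6] give $T=O((L_\eta\Delta+L^2)/\epsilon^2)=O(\Lambda)$. This matches Corollary 2.

**Remark 1 (Role of the criterion).** Take $\eta_0=2\eta$, $\Delta=4L\eta$, $\epsilon=L/\log^3n$ and $n$ large. Theorem 1 then requires $\Omega(\sqrt n)$ projections. In contrast, $\widetilde O(\Delta L^2/(\eta\epsilon^3))$ projections, a polylogarithmic number here, suffice for the $\epsilon$-approximate form of $\eta$-Clarke stationarity [8, Remark 6.3]. The dimension dependence is therefore a cost of requiring stationarity of $f_\eta$ itself.

**Remark 2 (Why the chain must reuse coordinates).** Suppose $f_\eta$ is locally a quadratic with curvature $-H$ in $k$ orthonormal directions $e_i$. Apply (8) with $d=re_i$ and $w=e_i$ for small $r$, square, and sum over $i$. This gives $H\sqrt k\le100L_\eta$. A chain of length $k=O(H\Delta/\epsilon^2)$ that uses one such direction per link therefore has $k=O(\Lambda^{2/3})$.

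## V. Conclusion

Under Assumption 1, the projection count of Dang and Li cannot be improved for a black-box feasible set, even with a known objective and exact convex subproblems. Solving $P$ subproblems in parallel saves a factor of order $\sqrt{\log(2P)}$ when $\log(2P)\le L^2/\epsilon^2$, and no more. These bounds concern accesses to $\mathcal X$. They do not bound function evaluations, nor communication when clients may project arbitrarily often between rounds. We also make no claim about the computational efficiency of Algorithm 1.

## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 1.*

(a) Induction in (4) gives $0\le\Phi_v\le D_{j(v)}$. Also

$$D_j/2^j=1+\sum_{i=1}^j\big[(i+1)^{-2}+\tfrac12i^{-2}\big]<3.$$

Since $\Psi_v\ge D_{j-1}\ge\Phi_{v0}$, increasing $\chi(m_{v0})$ cannot decrease $\Phi_v$. Every other dependence in (4) is nondecreasing by induction.

(b) Let $A_j$ and $B_j$ be the suprema of $|\dot\Phi_v|$ and $|\ddot\Phi_v|$ over nodes of level $j$. Then $A_0\le r_0/2$ and $B_0=0$. The weights $1-\chi$ and $\chi$ in (4) sum to one, and $|\Psi_v-\Phi_{v0}|\le3\cdot2^j$. Differentiating (4) therefore gives

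$$\begin{aligned}
A_j&\le A_{j-1}+C2^j(r_{j-1}+r_j),\\
B_j&\le B_{j-1}+Cr_{j-1}A_{j-1}+C2^j(r_{j-1}^2+r_j^2).
\end{aligned}$$

Hence $A_j\le C\sum_{i\le j}2^ir_i$ and $B_J\le C\sum_{i\le j}2^ir_ir_j$. To finish, use

$$2^ir_ir_j\le2^{(i-j)/2}\,\frac{2^ir_i^2+2^jr_j^2}{2}$$

and sum the geometric series.

(c) We prove by induction that if $m_v<3/4$, the claim holds for $\Phi_v$ with some $w\in\mathcal T_v$. At a leaf, take $w=v$. At an internal node, each of $v$, $v0$, $v1$ is the only node of its type in $\mathcal T_v$. There are four cases.

- If $m_{v0}\le1/2$, then $\chi(m_{v0})=\chi'(m_{v0})=0$. So $\nabla\Phi_v-\nabla\Phi_{v0}$ is nonnegative and supported on $v0$. Use the node supplied by induction at $v0$.
- If $1/2<m_{v0}<3/4$, all terms of $\partial_{v0}\Phi_v$ are nonnegative, and the last is at least $\delta_{j-1}$. Take $w=v0$.
- If $m_{v0}\ge3/4$ and $m_{v1}<3/4$, then $\chi(m_{v0})=1$ and $\chi'(m_{v0})=0$. So $\nabla\Phi_v-\nabla\Phi_{v1}$ is nonnegative and supported on $\{v0,v1,v\}$. Use the node supplied by induction at $v1$.
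- If $m_{v0},m_{v1}\ge3/4$, then $\partial_v\Phi_v=\delta_j/2$. Take $w=v$.

(d) Let $\nu$ have rank $s$. We show $\Phi_v(m)=\Phi_v(m^{(s)})$ for each $v$ on its path, moving upward. This holds at $v=\nu$, since all ranks in $\mathcal T_\nu$ are at most $s$.

If $\nu\in\mathcal T_{v0}$, then $\chi$ and $\psi$ vanish at the $v0$-coordinate of both $m$ and $m^{(s)}$. Thus $\Phi_v=\Phi_{v0}$ at both points.

If $\nu\in\mathcal T_{v1}$, the coordinates in $\mathcal T_{v0}$ agree, and $\chi$ vanishes at the $v1$-coordinate of both points. Thus $\Phi_v$ is the same function of $\Phi_{v1}$ at both. ∎

*Proof of Lemma 2.* Assumption 1 gives $n\ge k_0$ and $\Lambda\ge2\sqrt nL^2/\epsilon^2$. Hence

$$\frac\Delta\lambda=\frac{\Lambda}{C_2\sqrt{k_0}}\ge\frac{2L^2}{C_2\epsilon^2}\ge6,$$

where $c$ is chosen after $C_2$. So $J\ge0$, and $J+1\le\log_2\Lambda$. The vector $(z,y)$ has at most $1+2(J+1)(k_0+178J)\le n$ coordinates.

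(a) By definition,

$$\kappa_j\ell_j\le C\epsilon(j+1)^2,\qquad\kappa_j\le\frac{C\epsilon^2(j+1)^4}{\lambda2^j},\qquad k_j\le(j+1)k_0.$$

Therefore

$$\|\nabla q\|^2\le2\sum_j\kappa_j^2\rho_j^2
\le C\epsilon^2(J+1)^5+\frac{C\eta^2k_0\epsilon^4}{n\lambda^2}\sum_j\frac{(j+1)^9}{4^j}
\le C\epsilon^2\vartheta^5+\frac{CL^2}{C_2^2}.$$

This is at most $L^2/4$ for large $C_2$ and small $c$. Since $q$ is convex, (a) follows.

(b) The $(j,b)$-block of $U$ satisfies $\mathbb E\|U_{j,b}\|^2=k_j/(n+2)$. By Markov's inequality, $\|\eta U_{j,b}\|\le\rho_j-\ell_j$ with probability at least $3/4$. On that event, $H_{\rho_j}(\|z_{j,b}+\eta U_{j,b}\|)$ is quadratic with identity Hessian on $\|z_{j,b}\|\le\ell_j$. Otherwise it is still convex. Hence $q_\eta-\frac38\sum_j\kappa_j\|z_j\|^2$ is convex on $\mathcal Z$.

Apply Lemma 1(b) with $r_j=\|d_j\|/\ell_j$. The second derivative of $\lambda\Phi(m^{(s)}(z))$ in a direction $d$ is then at most $2^{-10}\sum_j\kappa_j\|d_j\|^2$ in absolute value. This proves the stated convexity. Lemma 1(a) gives $h_s\ge h_{s+1}$, so the sets are nested.

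Since $\Phi\ge0$, we have $x_0\in\mathcal X$, and $f_\eta(x_0)=0$. Concavity gives $f\ge f_\eta\ge-3\lambda2^J\ge-\Delta/2$ on $\mathcal X$. Thus $f\ge-\Delta/2-L\eta_0\ge-\Delta$ on $\mathcal X+\eta_0\mathbb B$.

(c) If a curve in $\mathcal X$ leaves $x$ with velocity $\dot x\neq0$, then $\operatorname{res}(x)\ge-\langle\nabla f_\eta(x),\dot x\rangle/\|\dot x\|$. We may assume $\epsilon\le L/20$. If $\frac L2y>h_N(z)$, decreasing $y$ gives $\operatorname{res}(x)\ge L/2\ge5\epsilon$.

Otherwise, take $w$ from Lemma 1(c), of type $(j,b)$. Move the block $z_{j,b}$ with velocity $\ell_ju_w-z_{j,b}$, keep the other blocks and $\omega$ fixed, and keep $\frac L2y=h_N(z)$. This curve stays in $\mathcal X$, and $\|\dot z\|\le2\ell_j$. Along it, $f_\eta=-\lambda\Phi$ decreases at the initial rate

$$\gamma=\lambda\,\partial_w\Phi\,(1-m_w)\ge\lambda\delta_j/8=40\,\epsilon\ell_j.$$

Since $q_\eta$ is $L/2$-Lipschitz, $|\dot y|\le\|\dot z\|+2\gamma/L$. Consequently

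$$\operatorname{res}(x)\ge\frac{\gamma}{4\ell_j+2\gamma/L}\ge\Big(\frac1{10\epsilon}+\frac2L\Big)^{-1}\ge5\epsilon.\qquad∎$$

*Proof of Lemma 3.* Order points lexicographically by $(\varphi(p),\|p\|)$, and write $\prec$ for the strict order. The oracle returns the unique least point. Convexity of $\varphi$ and strict convexity of $\|\cdot\|^2$ give the following property:

($*$) If $p\ne p'$ and $p\preceq p'$, every point strictly between them is $\prec p'$.

Let the node of rank $s+1$ have level $j$. Lemma 1(a) and (b) give $0\le h_s-h_{s+1}\le2C_1\lambda2^j$. Let $z$ and $z'$ be the $z$-parts of $p_s$ and $p_{s+1}$.

Suppose $p_s\ne p_{s+1}$. Since $\mathcal X_s\subseteq\mathcal X_{s+1}$, we have $p_{s+1}\preceq p_s$. By ($*$), their midpoint $(\bar z,\bar y,\bar\omega)$ is not in $\mathcal X_s$. It can violate only the lower bound on $y$, so Lemma 2(b) gives

$$h_s(\bar z)>\tfrac L2\bar y\ge\frac{h_s(z)+h_{s+1}(z')}2\ge h_s(\bar z)+\frac1{16}\sum_i\kappa_i\|z_i-z_i'\|^2-C_1\lambda2^j.$$

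By the definition of $\kappa_i$, it follows that $\|z_i-z'_i\|\le\ell_i/8$ for every $i\ge j$. This is also true if $p_s=p_{s+1}$.

All nodes on the path in question have level at least $j$. Hence $m_w(p_{s+1})<1/4$ for each of them, including the root. These strict inequalities persist near $p_{s+1}$. By Lemma 1(d), the sets $\mathcal X$ and $\mathcal X_{s+1}$ coincide near that point.

If some $p\in\mathcal X$ satisfied $p\prec p_{s+1}$, then ($*$) would produce a nearby point of $\mathcal X_{s+1}$ that is $\prec p_{s+1}$. This is impossible, so $p_{s+1}$ is the reply. ∎

*Proof of Lemma 4.* Replacing $f$ by $f(x+\eta\,\cdot)/\eta$, we may assume $x=0$ and $\eta=1$. Then $\tau=r/\sqrt n$ and $r^2\le\tau\le1/n$. The ray in direction $\theta$ leaves $d+\mathbb B$ at radius

$$\varrho(\theta)=\langle\theta,d\rangle+\sqrt{1-\|d\|^2+\langle\theta,d\rangle^2}.$$

Thus $|\varrho(\theta)-1|\le\tau Z$, where $Z=1+|\langle\theta,d\rangle|/\tau$. By (3), $\mathbb Ee^{3Z}\le2e^{15/2}$. Polar coordinates give

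$$\nabla f_\eta(d)-\nabla f_\eta(0)=n\,\mathbb E_\theta\int_1^{\varrho(\theta)}\nabla f(t\theta)\,t^{n-1}dt.$$

Let $I_\theta$ be the interval between $1$ and $\varrho(\theta)$. On it, $t^{2n-2}\le e^{2Z}$, and $\int_{I_\theta}e^{|t-1|/\tau}dt\le\tau e^Z$. Cauchy–Schwarz with the weight in (7) bounds the left side of (8) by

$$n\|w\|_\Sigma\Big(\mathbb E_\theta\int_{I_\theta}2\tau e^{|t-1|/\tau}t^{2n-2}dt\Big)^{1/2}
\le2e^{15/4}n\tau\|w\|_\Sigma\le100\sqrt n\,r\|w\|_\Sigma.$$

For the net, take points $d_i\in r\mathbb B$ whose pairwise $\Sigma$-distances exceed $2rL/\sqrt\mu$. The symmetric set $\mathcal K=\{w:\|w\|_\Sigma\le\sqrt2L\}$ has standard Gaussian measure at least $1/2$, by Markov's inequality and $\operatorname{tr}\Sigma\le L^2$.

The translates $\mathcal K+\sqrt{2\mu}\,d_i/r$ are disjoint. Translating a symmetric set by $b$ multiplies its Gaussian measure by at least $e^{-\|b\|^2/2}$, so each translate has measure at least $e^{-\mu}/2$. There are therefore at most $2e^\mu$ points, and a maximal family is the required net. ∎

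## Appendix B. Proof of the Lower Bound

*Proof of Theorem 1.* We have $2^J>\Lambda/(12C_2\sqrt{k_0})$ and $k_0\le C\log(2P)$. So $R+1\le2^J$ when $c$ is small. Append to the algorithm one stage that computes

$$x^+=\Pi_{\mathcal X}(\widehat x-a\nabla f_\eta(\widehat x)).$$

Fix the seed, and draw the vectors $u_v$ independently and uniformly from their unit spheres.

*Simulation.* Start a counter at $s=0$. While $s<N$ and a stage remains unanswered, do the following. For each query of the current stage, compute its least-norm minimizer $p_s$ on $\mathcal X_s$. Test each node $w$ on the path of the node of rank $s+1$, and call it *hit* if $m_w(p_s)\ge1/8$ for some query.

- If no node is hit, answer each query by its $p_{s+1}$, increase $s$ by one, and pass to the next stage. Call this a *regular step*. By Lemma 3, these are the true replies.
- Otherwise, set $s$ to the largest rank of a hit node and retry the same stage. Call this a *jump*.

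The counter increases strictly in both cases. A jump to $w$ increases it by at most $|\mathcal T_w|<2^{j(w)+1}$, and each node is the target of at most one jump.

*Probability of a hit.* Fix a node $w$ of level $j$. Consider the modified simulation in which $w$ is never declared hit. The two simulations agree until the first hit of $w$.

In the modified simulation, $w$ is tested only when the node of rank $s+1$ lies in $\mathcal T_w$. This happens in fewer than $2^{j+1}$ steps. At each of them, $s$ is below the rank of $w$. Thus $\mathcal X_s$, all earlier replies, and all earlier decisions are determined without $u_w$. The tested points are therefore independent of $u_w$. By (3) and the choice of $k_j$,

$$\Pr(w\text{ is ever hit})\le2^{j+1}Pe^{-k_j/128}\le\frac{2^{j+1}}{64\cdot4^j}.$$

*Total length of the jumps.* There are $2^{J-j}$ nodes at level $j$. The expected total increase of the counter through jumps is at most

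$$\sum_{j=0}^J2^{J-j}\cdot2^{j+1}\cdot\frac{2^{j+1}}{64\cdot4^j}\le\frac{2^J}{8}.$$

With probability at least $3/4$, this increase is at most $2^{J-1}$. On that event, $s\le R+2^{J-1}<N$ until the $(R+1)$-st regular step. So the simulation answers every stage, including the appended one, by a regular step.

Lemma 3 then gives $m_{\rm root}(x^+)<1/4$. By Lemma 2(c) and Proposition 1,

$$\|\mathcal G_{\eta,a}(\widehat x)\|\ge\tfrac12\operatorname{res}(x^+)\ge\tfrac52\epsilon.$$

This holds with probability at least $3/4$ for every seed. Averaging over the seed shows that some fixed choice of the hidden vectors gives the same probability. ∎

## Appendix C. Proof of the Upper Bound

*Proof of Theorem 2.* Admissibility implies $f_\eta(x_0)-\inf_{\mathcal X}f_\eta\le\Delta$. The hypotheses also give $\Lambda\ge L^2/\epsilon^2\ge\log(2P)$. By Proposition 1, the output of Step 4 satisfies $\operatorname{res}(\widehat x)\le\epsilon$. It remains to count stages.

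*Projected gradient steps.* Consider a step $d$ of length $\sigma$ from a feasible point $x$. Projection optimality gives $\langle\nabla f_\eta(x),d\rangle\le-L_\eta\sigma^2$. Hence, for $0\le t\le1$,

$$f_\eta(x+td)\le f_\eta(x)-tL_\eta\sigma^2/2.\tag{9}$$

Call the step *long* if $\sigma>\epsilon/(2L_\eta)$. A long step lowers $f_\eta$ by more than $\epsilon^2/(8L_\eta)$. For $P\le5$, the depth is therefore at most $8\Lambda+1$, as required.

*Steps 1–3.* Let $P\ge6$, so that $\log(2P)/3\le\mu\le\log(2P)$. The hypothesis on $P$ gives $r\le\eta/(2\sqrt n)$, and Lemma 4 supplies the net in Step 1.

The first two terms of $\varphi_i$ form a $(1+\beta)L$-Lipschitz function. Moving a feasible point toward $x$ preserves feasibility. The penalty term therefore forces every reply into $x+r\mathbb B$.

Put $g(d)=f_\eta(x+d)-\langle\nabla f_\eta(x),d\rangle$. Integrating (8) along a segment gives $|g(d)-g(d_i)|\le\beta\|d-d_i\|_\Sigma$ on $r\mathbb B$. Thus, on that ball,

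$$f_\eta(x+d)\le\varphi_i(x+d)+g(d_i)\le f_\eta(x+d)+2\beta\|d-d_i\|_\Sigma.$$

Let $f^*$ be the minimum of $f_\eta$ on $\mathcal X\cap(x+r\mathbb B)$. Choosing the net point nearest to a minimizing displacement yields

$$f_\eta(x')\le f^*+\frac{4\beta rL}{\sqrt\mu}=f^*+\frac{400L_\eta r^2}{\sqrt\mu}=f^*+\frac{\epsilon r}8.$$

Each return to Step 1 lowers $f_\eta$ by at least $\epsilon r/8$. So Step 2 is executed at most $8\Delta/(\epsilon r)+1=25600\Lambda/\sqrt\mu+1$ times.

*Step 4.* On entering this step, $f^*>f_\eta(x)-\epsilon r/4$. By (9), at each point of the polygonal path formed by the long steps, $f_\eta$ has fallen by at least $\epsilon/4$ times the length travelled. If that path had length at least $r$, its point at arclength $r$ would be feasible, lie in $x+r\mathbb B$, and have value below $f^*$. This is impossible, so there are fewer than $2L_\eta r/\epsilon=\sqrt\mu/1600$ long steps.

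The total depth is at most $25600\Lambda/\sqrt\mu+\sqrt\mu/1600+2$. Since $\Lambda\ge\log(2P)$, this is at most $C\Lambda/\sqrt{\log(2P)}$. ∎

## References

[1] Q. Dang and B. Li, "Federated zeroth-order optimization with direction aggregation and variance reduction," arXiv:2610.11821, 2026.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[3] H. Zhou, A. Han, A. Takeda, and M. Sugiyama, "The adaptive complexity of finding a stationary point," arXiv:2505.09045, 2025.

[4] "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206, 2026.

[5] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," arXiv:2104.06763, 2021.

[6] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

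[7] K. Liu and Q. Wu, "Large initial gaps in weakly convex optimization," arXiv:2612.06342, 2026.

[8] G. Buzaglo and G. Kornowski, "Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints," arXiv:2610.13787, 2026.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[10] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. COLT*, 2020.

[11] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian, "ReSQueing parallel and private stochastic convex optimization," arXiv:2301.00457, 2023.

[12] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991, Sec. 3.3.
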